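# On the number of factors in multivariate extremes: a characterization, and order selection without discreteness

Claude

*Autonomous unpublished manuscript*

## Abstract

The order of a multivariate extreme value model at accuracy $\varepsilon$ is the least number of max-linear factors that reproduce its stable tail dependence function with relative error $\varepsilon$. Our main result characterizes this number for every model in every dimension $d$. It is governed by the *witness number*: the least $s$ such that each event "some variable exceeds its threshold" is accounted for by $s$ of the variables, up to a fraction $\varepsilon$ of its limiting probability. The order is at least the witness number at accuracy $2\varepsilon$. It is at most the witness number at a logarithmically finer accuracy, times $\varepsilon^{-2}$ and logarithmic factors. A factor $\log d$ and nearly all of the loss in accuracy are unavoidable.

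Our second result is a rank-based order selector with a finite-sample guarantee. At fixed accuracy, and if the threshold bias is small, it needs $O(k\log d)$ extremes for any model close enough to one of order $k$. When $d\ge k^9$, this many are needed even to tell order $k$ from a much larger order. The selector uses exhaustive search. Our third result shows that $k$-means can need exponentially many clusters where $O(\log d)$ factors suffice, and that under the Almost-Exponential Time Hypothesis no polynomial-time algorithm approximates the order.

*Keywords:* clustering, factor models, max-linear models, multivariate extremes, order selection, sparsification

*2020 MSC:* Primary 62G32; Secondary 60G70, 62H25

## 1. Introduction

Max-linear and sum-linear factor models describe joint extremes through a few independent heavy-tailed shocks. Their spectral measures are discrete, and the number of atoms is called the order. Such models are dense among all extremal dependence structures [11]. They can be fitted by minimum distance [9] or by clustering the angles of extreme observations [10, 15].

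Deng, Tang and Bai [8] showed that a penalized silhouette selects the order consistently. Their result assumes a fixed dimension, an exactly discrete spectral measure, and a penalty parameter below a bound determined by the unknown atoms. They leave finite-sample guarantees open. Boulin and Bücher [4] obtained such guarantees in high dimension, for exactly max-linear dependence in which each factor has a variable loading on it alone. Finite-sample results that assume no factor structure include [6, 12]; the uniform bound of [12] grows polynomially with the dimension.

A factor model is usually meant as an approximation, and an arbitrarily small perturbation can make the exact order infinite. The relevant quantity is then the number of factors needed for a given accuracy. Denseness does not say which models need few factors, or how to recognize them from data.

Sparsification theory gives partial answers. The results of [14] for sums of norms imply that about $d/\varepsilon^2$ factors always suffice, up to logarithms; see [1, 20] for recent advances on related problems. Such bounds do not detect models of order far below $d$. The closest antecedent of our work is the theorem of Brakensiek and Guruswami [5], sharpened in [17], that a set system has a sparsifier of size nearly linear in its non-redundancy. That parameter corresponds to our witness number at accuracy zero, which an arbitrarily small perturbation raises to $d$.

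This paper makes three contributions. The main one, Theorem 1, shows that an arbitrary extreme value model is close to one with few factors precisely when each of its exceedance events is nearly determined by few variables. The two numbers agree up to logarithmic factors, the factor $\varepsilon^{-2}$, and a logarithmic change of accuracy. Propositions 2 and 3 show that the trade-off in accuracy and the factor $\log d$ cannot be removed.

The second contribution concerns order selection from ranks. Under a condition on the threshold bias, Theorem 2 and Corollary 1 give finite-sample guarantees with no assumption of discreteness, separation or pure variables. They also provide a statistic that certifies the result. Proposition 4 gives a lower bound of the same order $k\log d$ at fixed accuracy. The third contribution identifies limits of clustering and, under a complexity hypothesis, of every polynomial-time method.

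Section 2 gives the background. Section 3 characterizes the order, Section 4 treats its selection, and Section 5 treats clustering and computation. Section 6 concludes. Throughout, $c$ and $C$ denote positive universal constants, and $[d]=\{1,\dots,d\}$ with $d\ge2$. Inequalities and maxima $\vee$ of vectors are coordinatewise. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere.

## 2. Background

### 2.1. Multivariate extreme value theory

Let $X=(X_1,\dots,X_d)$ have continuous margins $F_i$, and put $U_i=1-F_i(X_i)$. We assume that the stable tail dependence function
$$L(x)=\lim_{\tau\downarrow0}\tau^{-1}\Pr(U_i\le\tau x_i\text{ for some }i),\qquad x\in[0,\infty)^d,$$
exists. It then has the representation
$$L(x)=\int_{\mathbb S}\max_i(x_iw_i)\,\mu(dw),\qquad \mathbb S=\{w\in[0,1]^d:\|w\|_\infty=1\},$$
where $\mu$ is a finite measure and $L(e_i)=1$ for each unit vector $e_i$. The total mass $\theta=L(\mathbf 1)\in[1,d]$ is the extremal coefficient, and $\mu/\theta$ is the spectral measure. The function $L$ is monotone, homogeneous and subadditive, with $\|x\|_\infty\le L(x)\le\|x\|_1$.

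Let $\Lambda=\mu\otimes\mathrm{Leb}$ on $\mathbb S\times(0,\infty)$ and $A_x=\{(w,t):t<\max_ix_iw_i\}$. Then $\Lambda$ is nonatomic, and
$$\Lambda(A_x)=L(x),\qquad A_{x\vee y}=A_x\cup A_y.\tag{1}$$

A model of order at most $k$ is given by a nonnegative $d\times k$ matrix $B$ with unit row sums:
$$L_B(x)=\sum_{j=1}^k\max_ib_{ij}x_i .$$
Max-linear and sum-linear models with tail index $\alpha$ have this form, with $b_{ij}$ the $\alpha$-th powers of the standardized loadings.

### 2.2. Order and witness number

We measure relative error by the metric
$$\rho(L,L')=\sup_{x\ne0}\big|\log\big(L'(x)/L(x)\big)\big|.$$
It covers all subsets of variables and all choices of thresholds.

If a nonnegative matrix $B$ with arbitrary row sums has $\rho(L,L_B)\le\varepsilon$, those sums lie in $[e^{-\varepsilon},e^\varepsilon]$. Normalizing the rows, as in [8], therefore gives a model at distance at most $2\varepsilon$.

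**Definition 1.** The *order* $k(\varepsilon)$ of $L$ is the least $k$ such that $\rho(L,L_B)\le\varepsilon$ for some model $B$ with $k$ columns. Put
$$\omega(s)=\max_{x\neq0}\ \min_{|S|\le s}\Big(1-\frac{L(x_S)}{L(x)}\Big).$$
A minimizing $S$ is a *witness* for $x$. The *witness number* $s(\varepsilon)$ is the least $s\ge1$ with $\omega(s)\le\varepsilon$.

For river stations, $s(\varepsilon)\le s$ means that, whatever high alarm levels are set, some $s$ stations detect a fraction $1-\varepsilon$ of the days with an alarm. The definition involves no latent variables.

**Proposition 1.** *We have $s(2\varepsilon)\le k(\varepsilon)$. If $\omega(s)\le1/2$, then $\theta\le2s$.*

**Proof.** Suppose $\rho(L,L_B)\le\varepsilon$. Given $x$, let $S$ contain one maximizer of $b_{ij}x_i$ for each column $j$. Then $L(x_S)\ge e^{-\varepsilon}L_B(x)\ge e^{-2\varepsilon}L(x)$. For the second claim, a witness $S$ for $\mathbf 1$ gives $\theta/2\le L(\mathbf 1_S)\le s$. ∎

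### 2.3. Coverage models

Several examples use the following construction. Take a finite set of cells with masses $m(\cdot)$, and subsets $G_1,\dots,G_d$ of positive mass. Write $f(I)=m(\bigcup_{i\in I}G_i)$ and $y_i=x_i/m(G_i)$. Then
$$L(x)=\sum_{\text{cells }z}m(z)\max_{i:\,z\in G_i}y_i=\int_0^\infty f(\{i:y_i>t\})\,dt\tag{2}$$
is a max-linear model with one factor per cell. We identify variable $i$ with the set $G_i$.

## 3. Characterization of the order via witnesses

### 3.1. The result

**Theorem 1.** *Let $L$ be any $d$-variate stable tail dependence function. Let $\varepsilon\in(0,1]$, let $J\ge1$ be an integer, and put $\eta=\varepsilon/(800J)$. Then*
$$s(2\varepsilon)\ \le\ k(\varepsilon)\ \le\ C\,J\,\theta^{1/J}\;s(\eta)\;\frac{\log(d/\eta)\,\log^3(1/\eta)}{\eta^2}.$$

With $J=\lceil1+\log\theta\rceil$ we have $\theta^{1/J}\le e$. The upper bound then becomes $s(\eta)\,\varepsilon^{-2}\log d$ times a power of $\log(e\theta/\varepsilon)$. With $J$ fixed, the accuracy changes only by a constant factor, and $\theta^{1/J}\le(2s(\eta))^{1/J}$.

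The factors are obtained by importance sampling. Sampling small critical regions more heavily goes back to Benczúr and Karger [2] and is also the scheme of [5]. The new step is Lemma 2, which finds these regions from approximate witnesses alone.

### 3.2. Construction of the factors

#### 3.2.1. Some deterministic estimates

In this subsection, fix any $s$ and $\eta\in(0,1/8]$ with $\omega(s)\le\eta$. Let $M=\lceil d/\eta\rceil$ and
$$\mathcal G=\{0,1/M,\dots,1\}^d,\qquad \mathcal G_1=\{x\in\mathcal G:L(x)\le1\},\qquad Z=\log(dM+1).$$
Rounding $x\in[0,1]^d$ down and up to $\mathcal G$ gives $x^-\le x\le x^+$ with $|L(x^\pm)-L(x)|\le\eta$. At most $e^{qZ}$ points of $\mathcal G$ have $q$ or fewer nonzero coordinates.

Call $g\in\mathcal G$ *elementary* if it has exactly one nonzero coordinate. Its *gain* over $v\in\mathcal G$ is
$$L(v\vee g)-L(v)=\Lambda(A_g\setminus A_v),$$
which is nonincreasing in $v$. For $\lambda>0$, let $\mathrm{cl}_\lambda(v)$ be the maximum of all elementary vectors with gain at most $\lambda$ over $v$. An empty maximum is $0$. Note that $\mathrm{cl}_\lambda(v)\ge v$.

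Given $x\in\mathcal G_1$, start from $0$ and repeatedly join the vector $x_ie_i$ of largest gain, breaking ties by index. Let $v_\lambda(x)$ be the first iterate over which all these gains are at most $\lambda$. Then
$$v_\lambda(x)\le x\le\mathrm{cl}_\lambda(v_\lambda(x)).\tag{3}$$
The vector $v_\lambda(x)$ has at most $1/\lambda$ nonzero coordinates, and it increases as $\lambda$ decreases. This greedy encoding follows the container idea of [16] and its submodular form in [13].

The first lemma shows that closing many vectors at once adds little mass.

**Lemma 1.** *Let $v_1,\dots,v_r\in\mathcal G$, $v=\bigvee_av_a$ and $u=\bigvee_a\mathrm{cl}_\lambda(v_a)$. Then*
$$\Lambda(A_u\setminus A_v)\le2\eta L(v)+2s\lambda .$$

**Proof.** Each nonzero $u_ie_i$ has gain at most $\lambda$ over some $v_a$, and hence over $v$. A witness $S$ for $u$ therefore gives
$$(1-\eta)L(u)\le L(v\vee u_S)\le L(v)+s\lambda .$$
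Thus $L(u)-L(v)\le(\eta L(v)+s\lambda)/(1-\eta)$. ∎

For a single $v$, this bound is useful only when $\lambda$ is below $1/s$. The next lemma allows a much larger $\lambda$, and hence a much shorter encoding, outside one region common to all $v$.

**Lemma 2.** *Let $8\eta\le\gamma\le1$, $T\ge1$ and $\lambda=\gamma T/(4s)$. There is a set $R=R(\gamma,T)\subset A_{\mathbf 1}$ with $\Lambda(R)\le4T$ such that*
$$\Lambda\big(A_{\mathrm{cl}_\lambda(v)}\setminus(A_v\cup R)\big)\le\gamma\quad\text{for all }v\in\mathcal G_1.\tag{4}$$
*For $T=1$ one can take $R=\varnothing$.*

**Proof.** For $T=1$, Lemma 1 gives the bound $2\eta+\gamma/2\le\gamma$.

In general, choose a longest sequence $(v_1,E_1),\dots,(v_r,E_r)$ such that $v_a\in\mathcal G_1$ and the sets $E_a\subset A_{\mathrm{cl}_\lambda(v_a)}\setminus A_{v_a}$ are disjoint, each of measure $\gamma$. The $v_a$ may repeat, and $r\le\theta/\gamma$. Put $R=\bigcup_aE_a$. Since $\Lambda$ is nonatomic, maximality gives (4). It remains to bound $r$.

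Let $I$ contain each $a\in[r]$ independently with probability $p=\gamma/4$. Put $v_I=\bigvee_{a\in I}v_a$ and $u_I=\bigvee_{a\in I}\mathrm{cl}_\lambda(v_a)$. By (1),
$$\Lambda(A_{u_I}\setminus A_{v_I})\ge\gamma|I|-\sum_{a,a'\in I,\ a\ne a'}\Lambda(E_a\cap A_{v_{a'}}).$$
The $E_a$ are disjoint and $\Lambda(A_{v_{a'}})\le1$, so the last sum has mean at most $p^2r$. By Lemma 1, the left side is at most $2\eta|I|+2s\lambda$. Taking means gives
$$pr(\gamma-p-2\eta)\le2s\lambda .$$
Since $\gamma-p-2\eta\ge\gamma/2$, we obtain $\Lambda(R)=r\gamma\le16s\lambda/\gamma=4T$. ∎

The last lemma will be used in Section 4.

**Lemma 3.** *There is a set $\mathcal U\subset\{x\in\mathcal G:L(x)\le2\}$ with $\log|\mathcal U|\le Cs\log(1/\eta)\log(d/\eta)$ and the following property. Whenever $L(x)\le3/4$, there are $v,u\in\mathcal U$ with $v\le x\le u$ and*
$$L(u)-5\eta\le L(x)\le L(v)+5\eta .$$

**Proof.** Take $\lambda=\eta/s$ and $x\in\mathcal G_1$, with witness $S$. As in the classical analysis of the greedy algorithm [19], the largest gain over an iterate $v$ is at least $(L(x_S)-L(v))/s$. If the procedure lasts $\lceil s\log(1/\eta)\rceil$ steps, it has therefore reached $L(v)\ge L(x_S)-\eta\ge L(x)-2\eta$. Each further step gains more than $\eta/s$, so at most $2s$ steps remain.

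Let $\mathcal U$ consist of all $v_\lambda(x)$, $x\in\mathcal G_1$, and their closures. The step count bounds $|\mathcal U|$ as claimed. By Lemma 1, taking the closure increases $L$ by at most $4\eta$. For general $x$ with $L(x)\le3/4$, use $v=v_\lambda(x^-)$ and $u=\mathrm{cl}_\lambda(v_\lambda(x^+))$, and apply (3). ∎

#### 3.2.2. Proof of Theorem 1

The lower bound is Proposition 1. For the upper bound put $s=s(\eta)$, so that $\theta\le2s$.

*Step 1: the sampling intensity.* Let $\gamma_a=2^{-a}$ for $a=0,\dots,K$, where $K$ is determined by $8\eta\le\gamma_K<16\eta$. Let $T_j=\theta^{j/J}$, and define
$$Q_0=\varnothing,\qquad Q_j=\bigcup_{a=0}^KR(\gamma_a,T_j)\quad(0<j<J),\qquad Q_J=A_{\mathbf 1}.$$
The sets $\Omega_j=Q_j\setminus(Q_0\cup\dots\cup Q_{j-1})$, $j\in[J]$, partition $A_{\mathbf 1}=\mathbb S\times(0,1)$. They satisfy $\Lambda(\Omega_j)\le4(K+1)T_j$. Put
$$h=h_0/T_{j-1}\ \text{ on }\Omega_j,\qquad h_0=sZ(K+1)^2/\eta^2 .$$
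Let $(w_l,t_l)_{l\le N}$ be a Poisson process on $A_{\mathbf 1}$ with intensity $h\,d\Lambda$. Then
$$\mathrm EN\le4J(K+1)\theta^{1/J}h_0.\tag{5}$$
Write $\widehat\Lambda=\sum_l\delta_{(w_l,t_l)}/h(w_l,t_l)$ and $\xi=\widehat\Lambda-\Lambda$.

*Step 2: the error on one region.* Fix $j$, and write $T=T_{j-1}$, $\lambda_a=\gamma_aT/(4s)$ and $q_a=1/\lambda_a\ge2$. For $x\in\mathcal G_1$, let $v_a=v_{\lambda_a}(x)$ and $v_{-1}=0$. Define
$$F_a=\Omega_j\cap(A_{v_a}\setminus A_{v_{a-1}})\quad(0\le a\le K),\qquad F_*=\Omega_j\cap(A_{\mathrm{cl}_{\lambda_K}(v_K)}\setminus A_{v_K}).$$
Since $\Omega_j$ avoids $Q_{j-1}$, relations (3) and (4) give $\Lambda(F_a)\le2\gamma_a$ for $a\ge1$, and $\Lambda(F_*)\le\gamma_K$. Also $\Lambda(F_0)\le1\le2\gamma_0$. The set $A_x\cap\Omega_j$ is the disjoint union of the $F_a$ and a subset of $F_*$. Hence
$$|\xi(A_x\cap\Omega_j)|\le\sum_{a=0}^K|\xi(F_a)|+|\xi(F_*)|+\gamma_K.\tag{6}$$

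We use a standard maximal inequality [3, Corollary 2.6]. If $N_1,\dots,N_m$ are Poisson variables with means at most $\nu$, not necessarily independent, then
$$\mathrm E\max_i|N_i-\mathrm EN_i|\le\sqrt{2\nu\log(2m)}+\tfrac13\log(2m).$$
As $x$ varies, $F_a$ takes at most $e^{2q_aZ}$ values. On $\Omega_j$ we have $q_a/h=4s/(\gamma_ah_0)$. Therefore
$$\mathrm E\max_{x\in\mathcal G_1}|\xi(F_a)|\le\sqrt{\frac{48sZ}{h_0}}+\frac{4sZ}{\gamma_ah_0}\le\frac{8\eta}{K+1}.$$
The same bound holds for $F_*$. Inserting these bounds in (6) and summing over $j$ gives
$$\mathrm E\max_{x\in\mathcal G_1}|\widehat\Lambda(A_x)-L(x)|\le32J\eta.\tag{7}$$

*Step 3: passing to a max-linear model.* Put $\bar h(w)=\int_0^1h(w,t)\,dt$. Given $N$ and $w_1,\dots,w_N$, each $t_l$ has density $h(w_l,\cdot)/\bar h(w_l)$. Thus, for $x\in[0,1]^d$,
$$\mathrm E\big[\widehat\Lambda(A_x)\mid N,w_1,\dots,w_N\big]=\sum_{l=1}^N\frac{\max_ix_iw_{l,i}}{\bar h(w_l)}=L_B(x),$$
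where $B$ has columns $w_l/\bar h(w_l)$. By Jensen's inequality, (7) also holds with $L_B(x)$ in place of $\widehat\Lambda(A_x)$. By Markov's inequality, some realization has both $N\le3\,\mathrm EN$ and $|L_B-L|\le96J\eta$ on $\mathcal G_1$.

Now let $L(x)=1/2$. Then $x^\pm\in\mathcal G_1$, so $|L_B(x)/L(x)-1|\le194J\eta\le\varepsilon/4$. Homogeneity gives $\rho(L,L_B)\le\varepsilon/2$. Normalizing the rows yields $k(\varepsilon)\le3\,\mathrm EN$, and (5) completes the proof. ∎

### 3.3. Sharpness

One might suspect that the trade-off between $J$ and $\theta^{1/J}$ is caused by sampling. The next result shows that it holds for all approximating models.

**Proposition 2.** *Let $J\ge1$ and $b\ge2$ be integers, and let $0<\eta\le1/J$. There is a model with $2b^J\le\theta\le3b^J$ and $d\le\theta^2$ such that*
$$s(5\eta)\le C\theta\,\eta^{-1}\log(\theta/\eta),\qquad k(J\eta/120)\ge\theta^{1+1/J}/18 .$$

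Consequently, a general bound on the order by the witness number, times powers of $\log d$ and of the inverse accuracy, must change the accuracy by a factor of order at least $\log\theta/\log\log\theta$.

**Proof.** Take the complete $b$-ary tree of depth $J$. Give each leaf a cell of mass $1$, called its core. Give each node at depth $a\in[J]$ a collection of $M_a=b^{J+1-a}$ cells of mass $\eta/M_a$, called its pieces. The coverage model has three kinds of variables:

- each core;
- each node, meaning the union of its pieces;
- each pair $(\nu,p)$, meaning the core of leaf $\nu$ together with one piece $p$ of a node on the path to $\nu$.

By (2), $\theta=b^J+\sum_{a=1}^Jb^a$. Also $d\le\theta+2b^{2J}\le\theta^2$.

*Witnesses.* Let $I$ be a set of variables covering $r$ cores. If $r=0$, keep all of $I$. Otherwise let $b^e\le r<b^{e+1}$. Keep the node variables of $I$ and one variable per core. Also keep one pair for each piece of depth at least $e+2$ that occurs in a pair of $I$. This uses at most
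$$3b^J+r\sum_{a\ge e+2}M_a\le5b^J$$
variables. The lost mass is at most $\eta(r+\sum_{a=1}^eb^a)\le3\eta f(I)$.

For a general vector, use (2) with $\max_iy_i=1$, so that $L(x)\ge\eta$. We may assume $\eta<1/5$. Let $t_j=(1+\eta)^{-j}$, and let $m$ be the first index with $t_m\le\eta^2/\theta$. Let $S$ collect the variables kept for the sets $\{i:y_i\ge t_j\}$, $0\le j\le m$. Since $f\le\theta$,
$$L(x_S)\ge\frac{1-3\eta}{1+\eta}\int_{t_m}^\infty f(\{i:y_i>t\})\,dt\ge(1-5\eta)L(x).$$
As $m+1\le C\eta^{-1}\log(\theta/\eta)$, the first claim follows.

*Order.* Let $B$ have $k$ columns, with $\rho=\rho(L,L_B)\le1$. Equip $[k]\times(0,\infty)$ with the product $|\cdot|$ of counting and Lebesgue measure, and put
$$G_i'=\{(j,t):t<b_{ij}m(G_i)\}.$$
Then $|\bigcup_{i\in I}G'_i|$ lies within a factor $e^{\pm\rho}$ of $f(I)$. In particular, it lies within $4\rho$ of $f(I)$ when $f(I)\le2$.

Fix a leaf $\nu$ with path $z_1,\dots,z_J$. Let $O$ and $N_a$ be the primed sets of its core and of $z_a$. Let $P_a$ be the union of the primed sets of the pairs $(\nu,p)$ with $p$ in $z_a$. Write $N=\bigcup_aN_a$ and $P=\bigcup_aP_a$. Then
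$$|(N\cap P)\setminus O|=|O\cup N|+|O\cup P|-|O\cup N\cup P|-|O|\ge J\eta-16\rho .$$
Put $V_a=(N_a\cup P_a)\setminus O$. The same identity shows that, for each $I\subset[J]$, the sets $\bigcup_{a\in I}V_a$ and $\bigcup_{a\notin I}V_a$ overlap in measure at most $16\rho$. Averaging over a uniform $I$ shows that the points lying in two or more $V_a$ have measure at most $32\rho$. Hence
$$\Big|\bigcup_a(N_a\cap P_a)\setminus O\Big|\ge J\eta-48\rho.\tag{8}$$

At each depth, assign every column $j$ to a node $z$ that maximizes $b_{zj}$. Let $D_z$ be the set of columns assigned to $z$. Let $o_z$ be the measure of $G'_z$ outside $D_z\times(0,\infty)$. Summing over the nodes at depth $a$ gives
$$\sum_z\#D_z=k,\qquad \sum_zo_z=\sum_z|G'_z|-\Big|\bigcup_zG'_z\Big|\le3\rho\eta b^a .$$

For each $a$ and each $j\in D_{z_a}$, select a pair $(\nu,p)$, with $p$ in $z_a$, whose primed set is largest in column $j$. The selected primed sets cover $P_a\cap(D_{z_a}\times(0,\infty))$. By (8), their union with $O$ has measure at least $1+J\eta-52\rho-\sum_ao_{z_a}$. The true mass of the same variables is at most $1+\eta\sum_a\#D_{z_a}/M_a$, and also at most $2$. Therefore
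$$J\eta\le56\rho+\sum_ao_{z_a}+\eta\sum_a\#D_{z_a}/M_a .$$
Averaging over $\nu$ gives $J\eta\le59\rho+J\eta k/b^{J+1}$. So $\rho\le J\eta/120$ forces $k\ge b^{J+1}/2\ge\theta^{1+1/J}/18$. ∎

For even $b\ge8$, define the *half-set model* $L^{(b)}(x)=2\,\mathrm E\max_{i\in Y}x_i$, where $Y$ is a uniform subset of $[b]$ of size $b/2$. It has $\theta=2$, and $L^{(b)}(e_i+e_{i'})\ge3/2$ for $i\ne i'$. It shows that the factor $\log d$ is needed.

**Proposition 3.** *Let $L$ be the sum of $r$ half-set models on disjoint blocks, so that $d=rb$. For $\varepsilon\in(0,1]$,*
$$s(\varepsilon)\le r\lceil\log_2(2/\varepsilon)\rceil,\qquad k(1/20)\ge\tfrac15\,r\log(b/4).$$

**Proof.** Keep the $q$ largest coordinates in each block. The set $Y$ misses all of them with probability at most $2^{-q}$, so the relative loss is at most $2^{1-q}$. This proves the first claim.

Next consider indicator vectors with one coordinate in each block. Greedy packing gives at least $(b/4)^{r/2}$ of them that differ pairwise in at least $r/2$ blocks. Any two of them satisfy $L(x)=L(y)=r$ and $L(x\vee y)\ge5r/4$. Let $\rho(L,L_B)\le1/20$, and put $\phi(x)=(\max_ib_{ij}x_i)_{j\le k}$. Then $\|\phi(x)\|_1\le1.06\,r$, and
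$$\|\phi(x)-\phi(y)\|_1=2L_B(x\vee y)-L_B(x)-L_B(y)\ge r/4 .$$
Comparing volumes in $\mathbb R^k$ gives $(b/4)^{r/2}\le10^k$. ∎

## 4. Finite-sample analysis of order selection

### 4.1. The method

We observe $n$ independent copies of $X$, with unknown margins. Let $\ell\le n$ be the effective number of extremes, and put $\tau=\ell/n$. Define the threshold bias $\beta$ by
$$P(x)=\tau^{-1}\Pr(U_i\le\tau x_i\text{ for some }i),\qquad \beta=\sup\{|P(x)-L(x)|:x\in[0,1]^d,\ L(x)\le2\}.$$
For a fixed distribution, $\beta\to0$ as $\tau\to0$. If $X$ is max-stable, then $\tau P(x)=1-\exp\{-L(-\log(\mathbf 1-\tau x))\}$, with the logarithm taken coordinatewise. In that case $\beta\le4\tau$ for $\tau\le1/2$, in every dimension.

Let $R_{ti}$ be the rank of observation $t$ in coordinate $i$, counted from the top. The empirical stable tail dependence function is
$$L_n(x)=\ell^{-1}\#\{t:R_{ti}\le\ell x_i\text{ for some }i\}.$$
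We use a homogeneous version of it, and an empirical counterpart of $\omega$:
$$\widehat L(x)=\frac1{2\inf\{u>0:L_n(ux)\ge1/2\}},\qquad \widehat\omega(s)=\max_{x:\,L_n(x)\le1/2}\ \min_{|S|\le s}\big(L_n(x)-L_n(x_S)\big).$$
The selected order $\widehat k(\varepsilon)$ is the least number of columns of a model $\widehat B$ with $\rho(\widehat L,L_{\widehat B})\le\varepsilon$. It is infinite if there is no such model.

**Theorem 2.** *Let $s\ge1$ and $\eta,\delta\in(0,1/2]$. Suppose that*
$$\ell\ge C_0\,s\,\eta^{-2}\log(1/\eta)\log\big(d/(\eta\delta)\big),$$
*where $C_0$ is a sufficiently large universal constant. Then, with probability at least $1-\delta$:*

*(a) $\omega(s)\le C(\widehat\omega(s)+\beta+\eta)$;*

*(b) $\widehat\omega(s)\le C(\omega(s)+\beta+\eta)$;*

*(c) $\min\{\rho(\widehat L,L),1\}\le C(\omega(s)+\beta+\eta)$.*

Thus the curve $s\mapsto\widehat\omega(s)$ is a scree plot with a guarantee. It estimates $\omega$ within constant factors and the stated errors, and Theorem 1 translates $\omega$ into the order.

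**Corollary 1.** *Let $\varepsilon\in(0,1]$, $\delta\in(0,1/2]$ and $\beta\le c\varepsilon$. Let $s\ge1$ satisfy*
$$\ell\ge Cs\,\varepsilon^{-2}\log(2/\varepsilon)\log(d/(\varepsilon\delta)).$$
*With probability at least $1-\delta$, each of the conditions $k(c\varepsilon)\le s$ and $\widehat\omega(s)\le c\varepsilon$ implies*
$$k(2\varepsilon)\le\widehat k(\varepsilon)\le k(\varepsilon/2),\qquad\rho(L,L_{\widehat B})\le2\varepsilon .$$

**Proof.** Apply Theorem 2 with $\eta=c\varepsilon$. Either condition gives $\omega(s)\le Cc\varepsilon$, by Proposition 1 or by (a). For small $c$, part (c) then gives $\rho(\widehat L,L)\le\varepsilon/2$. The claims follow from the triangle inequality. ∎

The second condition is observable. Given the bound on the bias, it certifies the fitted model without any structural assumption on $L$. In the exactly discrete case, the conclusion gives the true order whenever no model of smaller order lies within $2\varepsilon$.

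### 4.2. Proof of Theorem 2

We may assume $s\le d$. Let
$$P_n(x)=\ell^{-1}\#\{t:U_{ti}\le\tau x_i\text{ for some }i\},$$
which has mean $P(x)$. Consider any fixed family of points with $P(x)\le3$ and log-cardinality at most $Cs\log(1/\eta)\log(d/\eta)$. By Bernstein's inequality and a union bound,
$$|P_n-P|\le\eta\ \text{ on the family, with probability at least }1-\delta/3.\tag{9}$$

*Part (a).* We may assume $\beta+\eta\le1/4$. Choose $x^*$ attaining $\omega(s)$, with $L(x^*)=1/4$. Apply (9) to $x^*$ and all $x^*_S$ with $|S|\le s$. The vector with coordinates $x_i=P_n(x_i^*e_i)$ satisfies $L_n(x_S)=P_n(x^*_S)$ for every $S\subset[d]$. Hence $L_n(x)\le1/2$, and $\widehat\omega(s)\ge\omega(s)/4-2(\beta+\eta)$.

For the other parts, put $\kappa=\omega(s)+\beta+\eta$. We may assume $\kappa\le1/100$. Apply (9) to the set $\mathcal U$ of Lemma 3, formed with $\kappa$ in place of $\eta$. Monotonicity of $P_n$ gives
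$$|P_n(x)-L(x)|\le6\kappa\quad\text{whenever }L(x)\le3/4.\tag{10}$$

*Part (b).* Suppose $L_n(x)\le1/2$. Let $\tau y_i$ be the $\lfloor\ell x_i\rfloor$-th smallest of the $U_{ti}$, with $y_i=0$ if $\ell x_i<1$. Then $L_n(x_S)=P_n(y_S)$ for all $S$. If $L(y)>3/4$, scaling $y$ down and using (10) would give $P_n(y)>1/2$. So $L(y)\le3/4$, and a witness $S$ for $y$ gives $L_n(x)-L_n(x_S)\le\omega(s)+12\kappa$.

*Part (c).* Apply Bernstein's inequality to each margin, on a grid in $[0,1]$ of mesh at most $\eta/(8s)$. A deviation of $\eta y/4+\eta/(8s)$ at a grid point $y$ has probability at most $2\exp(-c\ell\eta^2/s)$. By a union bound and monotonicity, with probability at least $1-\delta/3$,
$$|P_n(ye_i)-y|\le\tfrac\eta2(y+1/s)\quad\text{for all }i\in[d],\ y\in[0,1].$$
For $L(x)\le5/8$, put
$$\overline y=(1+\eta)x+(\eta/s)\mathbf 1,\qquad\underline y=\big((1-\eta)x-(\eta/s)\mathbf 1\big)\vee0 .$$
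Since $\theta\le2s$, both $L(\overline y)$ and $L(\underline y)$ are within $3\eta$ of $L(x)$, and so are at most $3/4$. The marginal bound gives $P_n(\underline y_ie_i)\le x_i\le P_n(\overline y_ie_i)$ for all $i$. Hence $P_n(\underline y)\le L_n(x)\le P_n(\overline y)$, and (10) yields $|L_n(x)-L(x)|\le9\kappa$.

For $L(x)=1$, the infimum defining $\widehat L(x)$ therefore lies within $9\kappa$ of $1/2$. Thus $\rho(\widehat L,L)\le36\kappa$. ∎

### 4.3. A lower bound

The next result shows that the order and $\log d$ must enter the sample size as a product.

**Proposition 4.** *Let $\varepsilon\in(0,1/2]$, let $M\ge g\ge1/\varepsilon$ be integers, and put $d=gM^8$. Suppose that $\ell\le n/2$ and $\ell\le\frac12\sqrt\varepsilon\,g\log M$. Among distributions with $\beta=0$, every test of*
$$k(2\varepsilon)\le g+1\qquad\text{against}\qquad k(1/9)>gM/2$$
*has worst-case error probabilities summing to at least $1-1/M$.*

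**Proof.** Split the variables into $g$ groups of size $b=M^8$. Under the null, a *pattern* of group $j$ is a random subset containing each of its variables independently with probability $1-\varepsilon$. Under an alternative, each group has $M$ special variables. A pattern then contains exactly one of these, chosen uniformly, and treats the other variables as before.

With probability $2\tau$, choose a group uniformly and draw a pattern. Let $Y$ be the pattern or its complement in $[d]$, with equal probabilities. With the remaining probability let $Y=\varnothing$. Then $\Pr(i\in Y)=\tau$ for every $i$.

Take an independent uniform $V$. Put $U_i=\tau V$ for $i\in Y$, put $U_i=\tau+(1-\tau)V$ otherwise, and let $X=\mathbf 1-U$. The margins are uniform and $\beta=0$. The function $L$ has the form (2), with $y=x$ and $f(I)=\tau^{-1}\Pr(Y\cap I\ne\varnothing)$.

Under the null, a set $I$ meeting $m\ge1$ groups satisfies
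$$1-1/g+(1-\varepsilon)m/g\le f(I)\le1+m/g .$$
Compare this with the coverage model that has a common cell of mass $1$ and one cell of mass $1/g$ per group. The ratio of $L$ to that model lies in $[1-\varepsilon,1+\varepsilon]$, so $k(2\varepsilon)\le g+1$.

Under an alternative, the special variables together have $f=2$, while any $gM/2$ of them have $f\le3/2$. Proposition 1 gives $k(1/9)>gM/2$.

Now place the special variables uniformly at random, independently across groups. For each observation, reveal whether a pattern was drawn, from which group, and whether it was complemented. Group $j$ then supplies a binary matrix with $r_j\sim\mathrm{Bin}(n,2\tau/g)$ rows and $b$ columns.

Under the null the columns are independent, and each column value has probability $p\ge\varepsilon^{r_j}$. Condition on the values of the special columns, and plant them one at a time. Planting a value at a uniform position among $b'\ge b/2$ null columns has likelihood ratio equal to the number of its occurrences divided by $b'p$. This ratio has variance at most $1/(b'p)$. Each planting therefore changes the law by at most $b^{-1/2}\varepsilon^{-r_j/2}$ in total variation. The total distance between the null and the mixture is at most
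$$gM^{-3}\,\mathrm E\,\varepsilon^{-r_1/2}\le M^{-2}\exp\big(2\ell/(g\sqrt\varepsilon)\big)\le1/M .\qquad∎$$

**Remark 1.** Consider testing $k(\varepsilon)\le m$ against $k(1/9)>Cm^{3/2}\log d$, with $\varepsilon$ fixed and with $\varepsilon$ and $\beta$ below a universal constant. The null gives $\omega(m)\le2\varepsilon$. The alternative gives $\omega(m)>1/14400$, by Theorem 1 with $J=2$ and Proposition 1. By Theorem 2, thresholding $\widehat\omega(m)$ succeeds with $\ell=O(m\log d)$.

For large $m$ and $d\ge m^9$, Proposition 4 shows that no test succeeds with $\ell=o(m\log d)$ and $\ell\le n/2$. Dimensions not of the form $gM^8$ are handled by duplicating variables. The number of extremes needed for this test is thus of exact order $m\log d$.

## 5. Clustering and computation

### 5.1. The number of clusters can far exceed the order

Consider the half-set model with $b=d$. Its spectral atoms are the vectors $\mathbf 1_Y$, which all have the same norm. The population centers of spherical $k$-means are therefore proportional to the cluster means. For tail index $1$, the conversion of centers and cluster proportions in [8, Section 5.2] gives
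$$b_{ij}=2\Pr(i\in Y,\ \mathbf 1_Y\text{ lies in cluster }j).\tag{11}$$

**Proposition 5.** *The half-set model has $k(\varepsilon)=O(\log d)$ for each fixed $\varepsilon$. However, for every partition of its atoms into $k\le e^{d/32}/(d+1)$ clusters, the model (11) has $\rho(L,L_B)>1/6$.*

**Proof.** The first claim follows from Proposition 3 and Theorem 1 with $J=1$.

Let $q_i$ be the conditional probability of $i\in Y$ given the cluster. The conditional entropy of $Y$ is at least $d\log2-\log(k(d+1))$. By subadditivity and Pinsker's inequality, it is at most $d\log2-2\sum_i\mathrm E(q_i-1/2)^2$. Some two indices therefore satisfy
$$\mathrm E(q_i-1/2)^2+\mathrm E(q_{i'}-1/2)^2\le1/32 .$$
It follows that $L_B(e_i+e_{i'})=1+\mathrm E|q_i-q_{i'}|\le5/4$, whereas $L(e_i+e_{i'})\ge3/2$. ∎

### 5.2. Approximating the order is hard

The Almost-Exponential Time Hypothesis states that, for every $\gamma>0$, 3SAT on $N$ variables cannot be solved in time $O(2^{N^{1-\gamma}})$. Under this hypothesis, Manurangsi [18, Theorem 1] proves that no polynomial-time algorithm, given a graph on $N$ vertices and an integer $q$, distinguishes the following cases:

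- (Yes) The graph has a $q$-clique.
- (No) Every set of $q$ vertices spans at most $\sigma\binom q2$ edges, where $\sigma=2^{-\sqrt{\log_2N}}$.

**Proposition 6.** *Fix $\varepsilon\in(0,1/25]$ and $\zeta\in(0,1/2)$. Under this hypothesis, no polynomial-time algorithm, given a rational max-linear model in dimension $d$, distinguishes $k(\varepsilon)\le d^{\zeta}$ from $k(1/25)\ge d^{1-\zeta}$.*

**Proof.** We may assume that $q\ge4$, that $N$ is large, and that the graph has an edge. Put $Q=\binom q2$ and $M=N^a$, where $a$ is a large fixed integer.

Given a coloring $\chi$ of the edges by $[Q]$, form a coverage model with a core of mass $1$, a cell of mass $1/q$ for each vertex, and pieces $(c,m)\in[Q]\times[M]$ of mass $1/(QM)$. For each edge $e$ and each $m\in[M]$, one variable consists of the core, both endpoints of $e$, and the piece $(\chi(e),m)$. Then $N^a\le d\le N^{a+2}$.

In the No case, averaging over $q$-subsets shows that $p$ vertices span at most $2\sigma Q\max(1,p/q)^2$ edges. Variables involving $p$ vertices thus cover pieces of total mass at most
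$$\min\{1,\,2\sigma\max(1,p/q)^2\}\le\sqrt{2\sigma}\,(1+p/q).$$
The core and these vertices have mass $1+p/q$. Deleting all pieces and normalizing therefore gives $k(3\sqrt\sigma)\le N+1$, by (2). Hence $k(\varepsilon)\le d^\zeta$ for every coloring.

In the Yes case, let $\chi$ range over a polynomial-size universal hash family [7], in which any two edges collide with probability at most $1/Q$. The $Q$ edges of the clique have at most $Q/2$ colliding pairs on average. Some $\chi$ therefore gives them at least $Q/2$ colors. The variables of the clique then cover mass at most $3$, of which at least $1/2$ lies in pieces. Any $M\le QM/4$ of them miss mass at least $1/4$. Thus $\omega(M)\ge1/12$, and Proposition 1 gives $k(1/25)>M\ge d^{1-\zeta}$.

Running the supposed algorithm on every coloring in the family would distinguish the two cases. ∎

## 6. Summary and Discussion

The number of factors needed by an extreme value model is determined by the number of variables needed to witness its exceedance events, up to logarithms, a factor $\varepsilon^{-2}$ and a logarithmic change of accuracy. This holds for every spectral measure. When the threshold bias is small, it leads to order selection from ranks with a certificate, using $O(k\log d)$ extremes at fixed accuracy.

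Several questions remain. We have not shown that the dependence on $\varepsilon$ in Theorems 1 and 2 is optimal. The bound on $\beta$ is an assumption, so the choice of threshold is still open. Finally, $\widehat L$ is easy to evaluate, but $\widehat\omega$ and $\widehat k$ require exhaustive search, and we report no numerical study. In view of Proposition 6, it would be useful to find natural subclasses, such as spatial models, in which the witness number can be computed efficiently.
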